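# Spectral Limits of Noise Level Estimation in Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaled lasso estimates the noise level of a linear model with $n$ observations, $p$ variables and $s$ nonzero coefficients at the rate $n^{-1/2}+s(\log p)/n$, conditionally on the design. We study how far this rate can be improved. For every fixed design, we prove a minimax lower bound given by an explicit convex program in the singular values of the design matrix. The bound is sharp up to logarithmic factors for essentially every spectrum allowed by the usual sparse eigenvalue conditions: for most designs with that spectrum, it is attained by reweighting the scaled lasso residuals. It follows that no well-conditioned design permits root-$n$ estimation beyond sparsity $n^{2/3}$, up to logarithms, and that suitable designs permit asymptotically normal estimation up to that level. For nearly isometric designs with a nearly flat spectrum and $s$ polynomially larger than $p^{1/2}$, the minimax rate is exactly $s/(n\log p)$. For a realized Gaussian design, the minimax rate can be polynomially slower than the known rate that averages over the design.

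## 1. Introduction

This paper is about the accuracy with which the noise level can be estimated in a high-dimensional linear model with a given design matrix. The noise level determines penalty levels, standard errors and the length of confidence intervals. When there are more variables than observations, it is typically identified only through sparsity. Coefficients too small to be detected individually then act like additional noise, and the question is how well the two can be told apart.

Our starting point is Sun & Zhang (2012). They proved that the scaled lasso, which is equivalent to the square-root lasso of Belloni et al. (2011), has relative error of order $n^{-1/2}+s(\log p)/n$ for the noise level. It is therefore asymptotically normal when $s\log p=o(n^{1/2})$. Their guarantee holds for a fixed design, simultaneously for all sparse coefficient vectors that satisfy a compatibility condition. They found substantial bias in a simulation with larger $s$. They also noted that some penalty level always removes this bias, but that such a level seems hard to choose from the data.

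Later minimax theory has mostly concerned two special settings. The first is a random design with known covariance, where the risk is averaged over the design. There the moment estimator of Dicker (2014) attains the rate $p^{1/2}/n$ without sparsity. Verzelen & Gassiat (2018), extending Verzelen (2012), showed that this rate is optimal for $s\ge p^{1/2}$, and that the scaled lasso rate is optimal for polynomially smaller $s$. Janson et al. (2017) related the difficulty of this averaged problem to the spread of the singular values. The second setting is the sequence model $X=n^{1/2}I_n$. There Comminges et al. (2021), following the Fourier approach of Cai & Jin (2010), obtained the rate $n^{-1/2}+s/[n\{1+\log_+(s^2/n)\}]$. Neither theory says what is possible for a general fixed design.

In this paper, we prove a lower bound that holds for every fixed design and depends on it only through its singular values. We then prove an oracle inequality for weighted sums of squares of the scaled lasso residuals, which shows that the lower bound is sharp up to logarithmic factors, spectrum by spectrum. In addition, we find the exact rate for nearly flat spectra, where the scaled lasso bound can be improved by a factor $(\log p)^2$ and no more.

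The following notation is used. For vectors, $|v|_q$ is the $\ell_q$ norm, $|v|_0$ is the number of nonzero entries, $u\circ v$ is the entrywise product, and $e_j$ is the $j$th coordinate vector. For matrices, $|A|_F$ is the Frobenius norm. We write TV for total variation distance and $L=\log p$, with $p\ge3$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. A weighted residual estimator

Let $X=(x_1,\ldots,x_p)\in\mathbb R^{n\times p}$ be fixed, and let $\mathrm{pr}_{\beta,\sigma}$ denote the law of
$$
y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n). \tag{1}
$$
For $1\le s\le p$, the minimax relative error for the noise variance is
$$
r_*(X,s)=\inf\Big\{t:\ \sup_{|\beta|_0\le s,\ \sigma>0}\mathrm{pr}_{\beta,\sigma}\big(|V/\sigma^2-1|>t\big)\le\tfrac14\ \text{ for some statistic } V\Big\}. \tag{2}
$$
The statistic may depend on $X$ and $s$ in any way.

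The scaled lasso is
$$
(\widehat\beta,\widehat\sigma)=\mathop{\rm arg\,min}_{\beta,\sigma}\Big\{\frac{|y-X\beta|_2^2}{2n\sigma}+\frac\sigma2+\lambda_0|\beta|_1\Big\}. \tag{3}
$$
We take $\lambda_0=14(L/n)^{1/2}$, with no attempt to optimize the constant. The estimator $\widehat\sigma^2$ is the mean squared residual, so it gives equal weight to all directions in $\mathbb R^n$. To allow unequal weights, write
$$
XX'/p=\sum_{i=1}^n\ell_iu_iu_i',\qquad \ell_1\ge\cdots\ge\ell_n\ge0,
$$
with orthonormal $u_i$. For possibly negative weights with $\sum_ia_i=1$, define
$$
\widetilde\sigma^2=(y-X\widehat\beta)'A(y-X\widehat\beta),\qquad A=\sum_{i=1}^na_iu_iu_i'. \tag{4}
$$
Spectral weights were applied to $y$ itself by Dicker (2014) and Janson et al. (2017); the latter chose them by convex programming. Quadratic corrections to a sparse fit were used for random designs by Bayati et al. (2013) and Carpentier et al. (2022).

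With a fixed design, the weights must control the bias for all sparse vectors at once. This leads to the following criterion, for $k,m>0$:
$$
\begin{aligned}
N_{k,m}(a)&=|a|_2+\frac kn\Big(|a'\ell|+m^{1/2}|a\circ\ell|_2+m|a\circ\ell|_\infty\Big),\\
\psi(k,m)&=\min\Big\{N_{k,m}(a):\ \sum_ia_i=1\Big\}.
\end{aligned} \tag{5}
$$
The first term represents the standard deviation of (4), and the others its bias. One may think of $k$ as the energy of the signal left in the residuals, and of $m$ as the entropy of its possible directions.

Let $\bar\ell=n^{-1}\sum_i\ell_i$ and $\varrho^2=n^{-1}\sum_i(\ell_i-\bar\ell)^2$ be the mean and variance of the spectrum. The usual normalization $|x_j|_2^2=n$ gives $\bar\ell=1$. We call $X$ well-conditioned if $1/M\le\ell_n\le\ell_1\le M$ for a fixed $M$. In this case (5) has a simple order.

**Proposition 1.** *Let $X$ be well-conditioned and $m\le n$. With constants depending only on $M$, and with $1/0=\infty$,*
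$$
\psi(k,m)\asymp n^{-1/2}+\min\Big\{\frac kn,\ \frac1\varrho\Big(\frac1{n^{1/2}}+\frac{km^{1/2}}{n^{3/2}}\Big)\Big\}. \tag{6}
$$
*This order is attained either by the equal weights $a_i=1/n$ or by*
$$
a_i=\frac1n-\frac{\bar\ell(\ell_i-\bar\ell)}{n\varrho^2}. \tag{7}
$$

## 3. Theoretical results

### 3.1. A lower bound for every design

The criterion (5) was motivated by one family of estimators. Our main theorem shows that it limits all estimators.

**Theorem 1.** *For every $X$ with $\max_j|x_j|_2^2\le2n$ and every $1\le s\le p$,*
$$
r_*(X,s)\ge c\,\min\big\{1,\ \psi(s/L,\ s/L^2)\big\}. \tag{8}
$$

The only condition is a normalization, since rescaling a column does not change (2). No randomness, incoherence or sparse eigenvalue condition is imposed. The bound applies in particular to (3) with any data-driven penalty level, to its concave versions, and to least squares after model selection.

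The proof constructs two sparse priors which, seen through $X$ and the noise, differ by the addition of nearly white Gaussian noise. Hiding a change of variance in the mean is a known strategy (Wang et al., 2008; Cai & Jin, 2010; Comminges et al., 2021). Those constructions use independent coordinates. In regression, independent and identically distributed coefficients add a covariance proportional to $XX'$, which can be distinguished from noise unless the spectrum is almost flat. The coefficients must therefore be correlated in a way that offsets the spectrum of $X$, while remaining sparse.

The dual of (5) specifies the required covariance as a sum of three matrices, which are small in the entrywise $\ell_1$, nuclear and Frobenius norms respectively. We reproduce each by a sparse prior. The key step is the Frobenius part, which uses two layers: one sparse vector produces small shifts in all coordinates, and a second sparse vector imitates those shifts.

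### 3.2. Analysis of the weighted estimator

For upper bounds we use the sparse eigenvalue condition
$$
\tfrac12\le|Xx|_2^2/n\le\tfrac32\quad\text{for all } x\in\mathcal U=\{x\in\mathbb R^p:\ |x|_2=1,\ |x|_0\le400s\}. \tag{9}
$$
For a symmetric $n\times n$ matrix $B$, let $\omega(B)=\max_{x\in\mathcal U}|x'X'BXx|/n$. If $\beta$ were known, (4) would be replaced by $\sigma^2\varepsilon'A\varepsilon$, which is unbiased with variance $2\sigma^4|a|_2^2$. The next theorem compares (4) with this oracle.

**Theorem 2.** *Suppose that (9) holds and $sL\le c_0n$ for a small absolute constant $c_0$. There is an event $\Omega$, depending only on $X$ and $\varepsilon$, whose complement has probability at most $\epsilon_0=2/p+2e^{-n/16}$, such that for all $|\beta|_0\le s$ and $\sigma>0$,*
$$
E\big\{(\widetilde\sigma^2/\sigma^2-\varepsilon'A\varepsilon)^2I_\Omega\big\}\le C\big\{(sL)^2\omega^2(A)+sL\,\omega(A^2)+\epsilon_0|A|_F^2\big\}. \tag{10}
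$$

To evaluate (10), fix the spectrum and rotate the right singular vectors. The rotation serves only to select a design. The supremum over $\beta$ in (2) is taken afterwards.

**Theorem 3.** *Let $X=X_0O$, where $X_0$ is fixed and $O$ is a uniformly distributed $p\times p$ orthogonal matrix. Suppose that $3/4\le\bar\ell\le5/4$ and $sL\ell_1\le c_1n$ for a small absolute constant $c_1$. With probability at least $1-1/p$ over $O$, condition (9) holds and*
$$
c\,\psi(s/L,\ s/L^2)\le r_*(X,s)\le C\,\psi(sL,\ sL). \tag{11}
$$
*The upper bound is attained by (4) with the weights minimizing $N_{sL,sL}$.*

Both sides of (11) equal $\psi(s,s)$ up to powers of $L$. Thus, up to such factors, $\psi(s,s)$ is the smallest minimax error among normalized designs with the given spectrum, and no larger lower bound can be stated in terms of the spectrum alone. The condition on $\ell_1$ is close to necessary for (9): splitting the columns into blocks of size $s$ shows that (9) implies $s\ell_1\le3n$.

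**Corollary 1.** *Let $X$ be well-conditioned and $s\le n$.*

*(i) If $\max_j|x_j|_2^2\le2n$, then $r_*(X,s)\ge c_M(s/n)^{3/2}/L^2$. Hence $r_*(X,s)=O(n^{-1/2})$ requires $s=O(n^{2/3}L^{4/3})$.*

*(ii) In the setting of Theorem 3, let $\varrho\ge1/M$ and $sL=o(n^{2/3})$, and use the weights (7). For $X$ in a set of probability at least $1-1/p$,*
$$
\frac{n^{1/2}(\widetilde\sigma^2/\sigma^2-1)}{\{2(1+\bar\ell^2/\varrho^2)\}^{1/2}}\to N(0,1) \tag{12}
$$
*in distribution under $\mathrm{pr}_{\beta,\sigma}$, uniformly over $|\beta|_0\le s$ and $\sigma>0$.*

The weights (7) do not depend on $s$. For these designs, reweighting extends the range of normal inference in Sun & Zhang (2012) from $sL=o(n^{1/2})$ to $sL=o(n^{2/3})$, at the cost of a constant factor in the variance. By part (i), the exponent $2/3$ cannot be raised by any estimator on any well-conditioned design.

### 3.3. Estimation under a nearly flat spectrum

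When $\varrho$ is small, reweighting does not help. For example, if $XX'=pI_n$, as when the rows of $X$ are taken from a Hadamard matrix, (6) and (8) give $r_*(X,s)\ge c\{n^{-1/2}+s/(nL)\}$ for $s\le n$. This leaves a factor $L^2$ between the lower bound and the scaled lasso bound. The following theorem shows that, for nearly isometric designs and large $s$, the lower bound has the correct order.

**Theorem 4.** *Fix $\gamma>0$, and let $p\ge n$ and $p^{1/2+\gamma}\le s\le np^{-3\gamma}$. Split the rows of $X$ into blocks $X_{(1)}$ and $X_{(2)}$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Suppose that*
$$
\big|\,|X_{(b)}x|_2^2/n_b-1\big|\le p^{-\gamma}\qquad(x\in\mathcal U;\ b=1,2). \tag{13}
$$
*Then $r_*(X,s)\le C_\gamma s/(nL)$ for all $p\ge p_0(\gamma)$. If in addition $X$ is well-conditioned and $\varrho\le M(s/n)^{1/2}/L$, then*
$$
r_*(X,s)\asymp\frac{s}{n\log p},
$$
*with constants depending only on $\gamma$ and $M$.*

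The estimator is given in (A7) in the Appendix. It fits the scaled lasso on the first block and corrects the residual sum of squares on the second by a trigonometric function of the residual correlations. It is a regression counterpart of the characteristic function estimators of Cai & Jin (2010) and Comminges et al. (2021).

## 4. Examples

**Example 1.** Let $X$ be a realization of a matrix with independent $N(0,1)$ entries, where $2n\le p\le n^2$ and $sL=o(n)$. The law of $X$ is invariant under right rotation. With probability tending to one, $X$ is well-conditioned, $\bar\ell$ is close to one and $\varrho^2\asymp n/p$. By Proposition 1 and Theorem 3, $r_*(X,s)$ is then, up to powers of $\log p$,
$$
n^{-1/2}+\min\Big\{\frac sn,\ \frac{p^{1/2}}n+\frac{s^{3/2}p^{1/2}}{n^2}\Big\}. \tag{14}
$$
Condition (13) also holds with probability tending to one in the range of Theorem 4, since its left side is uniformly $O_P\{(sL/n)^{1/2}\}$. In that range the rate is exactly $s/(nL)$ whenever $sp\ge n^2L^2$.

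The rate (14) exceeds the averaged rate $p^{1/2}/n$ once $s$ is much larger than both $p^{1/2}$ and $n^{2/3}$. For $p=n^{3/2}$ and $s=n^{9/10}$, the averaged rate is $n^{-1/4}$, whereas $r_*(X,s)\asymp n^{-1/10}/\log n$. For each $\beta$, the moment estimator is accurate for most $X$. For most $X$, however, no estimator has that accuracy for all sparse $\beta$.

**Example 2.** Small eigenvalues produce other exponents. Let $p=n$ and $sL=o(n)$, and let the $i$th smallest eigenvalue be $3(i/n)^2$. Given $d\le n/2$, put one constant weight on the $d$ smallest eigenvalues and another on the next $d$, so that $\sum_ia_i=1$ and $a'\ell=0$. This gives
$$
\psi(s,s)\le C(d^{-1/2}+B_d),\qquad B_d=\{(sd)^{3/2}+s^2d\}/n^3.
$$
Conversely, split $1=\sum_ia_i$ after the $d$ smallest eigenvalues. Bounding the first part through $|a|_2$, and the second through either $|a\circ\ell|_2$ or $|a\circ\ell|_\infty$, gives $1\le CN_{s,s}(a)(d^{1/2}+1/B_d)$. Also $N_{s,s}(a)\ge n^{-1/2}$. The choice $d\asymp\min(n,\,n^{3/2}s^{-3/4},\,n^2s^{-4/3})$ now yields
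$$
\psi(s,s)\asymp n^{-1/2}+s^{3/8}n^{-3/4}+s^{2/3}n^{-1}.
$$
By Theorem 3, this is the minimax rate, up to logarithms, for most designs with this spectrum. It changes form at $s=n^{2/3}$ and again at $s=n^{6/7}$.

## 5. Discussion

Theorem 1 is sharp for most designs with a given spectrum, but not for all of them. A diagonal design with eigenvalues $1/2$ and $3/2$ in equal proportions has $\varrho=1/2$, yet rescaling its columns turns it into the sequence model. Since rescaling leaves (2) unchanged and deleting columns cannot increase it, (8) may be maximized over such operations. We do not know whether the resulting bound is sharp for every design satisfying (9).

Outside the setting of Theorem 4, we have not determined the logarithmic factors. They do vary with the regime: for Gaussian designs and $s\le p^{1/2-\gamma}$, the lower bound of Verzelen & Gassiat (2018) has $\log p$ in the numerator. The upper bounds here also use the normality of the noise, through Stein's identity in Theorem 2 and through the Gaussian characteristic function in Theorem 4.

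## Appendix

We prove Proposition 1, Theorems 1, 2 and 3, Corollary 1 and Theorem 4, in that order. Except in the last proof, $Z=X/n^{1/2}$.

**Proof of Proposition 1.** Equal weights give $N_{k,m}(a)\lesssim n^{-1/2}+k/n$. The weights (7) satisfy
$$
a'\ell=0,\qquad |a|_2^2=(1+\bar\ell^2/\varrho^2)/n,\qquad |a|_\infty\lesssim1/(n\varrho^2).
$$
With $x=(m/n)^{1/2}/\varrho$, they give $N_{k,m}(a)\lesssim n^{-1/2}/\varrho+(k/n)(x+x^2)$. Since $x\le1$ whenever the second term of the minimum in (6) is the smaller, the upper bound follows.

For the lower bound, $\sum_ia_i=1$ implies $|a|_2\ge n^{-1/2}$. If $|a'\ell|\ge\bar\ell/2$, then $N_{k,m}(a)\gtrsim k/n$. Otherwise $\bar\ell/2\le|\sum_ia_i(\ell_i-\bar\ell)|\le n^{1/2}\varrho|a|_2$. Together with $|a\circ\ell|_2\ge|a|_2/M$, this gives the second term of the minimum. ∎

The proof of Theorem 1 uses two lemmas. The first is a version of the Fourier matching device of Cai & Jin (2010) and Comminges et al. (2021), with the tail control needed below. For $T\ge1$, define the probability density
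$$
\nu(x)=c_TT(1+T|x|)^{-4}e^{-|x|}.
$$
The factor $c_T$ lies between two positive absolute constants, and
$$
\int x^2e^{|x|}\nu(x)\,dx\le C/T^2,\qquad e^{-5T|u|}\le\nu(x-u)/\nu(x)\le e^{5T|u|}. \tag{A1}
$$
Let $\delta_0$ be the point mass at zero, and let $\eta$ denote a quantity of the form $Ce^{-cT^2}$.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $U\sim N(t,v)$ with $v\ge0$, and let $C_1(T|t|+T^2v)\le\alpha\le1$. There is a probability density $f\le C\nu$, even if $t=0$, such that*
$$
\mathrm{TV}(\theta+\zeta/5,\ \xi+U+\zeta/5)\le\eta,
$$
*where $\theta\sim(1-\alpha)\delta_0+\alpha f$, $\xi\sim(1-\alpha)\delta_0+\alpha\nu$, $\zeta\sim N(0,1)$ and $U$ are independent.*

**Proof.** We may assume $\alpha>0$. Let $K_1$ be a fixed function whose Fourier transform $\widehat K_1$ is real, even, smooth, compactly supported and equal to one on $[-1,1]$. Put $K(x)=TK_1(Tx)e^{-x^2/2}$ and
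$$
f(x)=E\nu(x-U)+\frac{1-\alpha}\alpha\{EK(x-U)-K(x)\}.
$$
Then $\int f=1$, and $f$ is even if $t=0$.

Since $K_1$ and its derivatives decay faster than any power, $|K^{(i)}|\le CT^i\nu$ for $i=1,2$. As $T|t|\le1$ and $T^2v\le1$, (A1) gives $c\nu(x)\le E\nu(x-U)\le C\nu(x)$. Taylor's formula and (A1) give
$$
|EK(x-U)-K(x)|\le C\{T|t|+T^2E(U^2e^{5T|U|})\}\nu(x)\le C(T|t|+T^2v)\nu(x).
$$
Hence $0\le f\le C\nu$ if $C_1$ is large enough.

Let $Q$ be the law of $U$ and $\varphi$ the density of $\zeta/5$. The law of $\xi+U$ minus that of $\theta$ is $(1-\alpha)(Q-\delta_0)*(\delta_0-K)$. The distance in the lemma is therefore at most $\int|\Gamma|$, where $\Gamma=\varphi-K*\varphi$. We have
$$
\widehat\Gamma(w)=\{1-\widehat K(w)\}e^{-w^2/50},\qquad \widehat K(w)=E\widehat K_1\{(w+\zeta)/T\}.
$$
Both $1-\widehat K(w)$ and its derivative are bounded in absolute value by $C\,\mathrm{pr}(|w+\zeta|>T)$, which is at most $Ce^{-T^2/8}$ for $|w|\le T/2$. For $|w|>T/2$ we use the factor $e^{-w^2/50}$. It follows that $\widehat\Gamma$ and its derivative have $L_2$ norms at most $Ce^{-cT^2}$. The Cauchy–Schwarz inequality and Plancherel's identity give $\int|\Gamma|\le C\{\int(1+x^2)\Gamma^2\}^{1/2}\le\eta$. ∎

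For random vectors $Y_1,Y_2\in\mathbb R^p$, define
$$
D(Y_1,Y_2)=\mathrm{TV}(ZY_1+\varepsilon,\ ZY_2+\varepsilon),
$$
with $\varepsilon\sim N(0,I_n)$ independent of them. This distance satisfies the triangle inequality, and it does not increase when an independent vector is added to both arguments.

**Lemma 2.** *Suppose that the columns of $Z$ have length at most $2^{1/2}$.*

*(i) Let $q_1,\ldots,q_J\in\mathbb R^p$ satisfy $|Zq_j|_2\le5$, and let $v_j\ge0$. There are independent variables $\theta_j,\xi_j$ $(j\le J)$ such that*
$$
D\Big(\sum_j\theta_jq_j,\ \sum_j\xi_jq_j+g\Big)\le J\eta,
$$
*where $g\sim N(0,\sum_jv_jq_jq_j')$ is independent of them. Each of $\theta_j$ and $\xi_j$ is nonzero with probability at most $C_1T^2v_j$, and has log moment generating function at most $Cv_j\lambda^2$ for $|\lambda|\le1$.*

*(ii) Let $\mathcal B=\prod_{l\le p}[-b_l,b_l]$. There are a random vector $\xi^*$ and a randomized map $t\mapsto t^*$ on $\mathbb R^p$ such that $E|\xi^*|_0$ and $E|t^*|_0$ are at most $C_1T\sum_lb_l$. For any jointly distributed $(Y,t)$ independent of $\xi^*$ and of the randomization,*
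$$
D(Y+t^*,\ Y+t+\xi^*)\le p\eta+\mathrm{pr}(t\notin\mathcal B).
$$

**Proof.** (i) If $C_1T^2v_j\le1$, use Lemma 1 with $t=0$, $v=v_j$ and $\alpha=C_1T^2v_j$. By symmetry and (A1), for $|\lambda|\le1$,
$$
Ee^{\lambda\theta_j}-1\le C\alpha\lambda^2\int x^2e^{|x|}\nu(x)\,dx\le Cv_j\lambda^2,
$$
and likewise for $\xi_j$. If $C_1T^2v_j>1$, take $\xi_j=0$ and $\theta_j\sim N(0,v_j)$.

Since $|Zq_j|_2\le5$, the noise can be represented as $Zq_j\zeta/5$ plus an independent Gaussian vector. Replacing $\theta_j$ by $\xi_j$ plus an independent $N(0,v_j)$ variable therefore moves the sum by at most $\eta$ in the distance $D$. Make these replacements one at a time.

(ii) For $t\in\mathcal B$, generate the coordinates of $t^*$ and $\xi^*$ independently from Lemma 1, with $U=t_l$ and $\alpha=C_1Tb_l$. If $C_1Tb_l>1$, take $t_l^*=t_l$ and $\xi_l^*=0$. The law of $\xi^*$ does not depend on $t$. For $t\notin\mathcal B$, take $t^*=0$. Now condition on $(Y,t)$ and replace one coordinate at a time, as in (i). ∎

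**Proof of Theorem 1.** Let $T\ge1$ and $k>0$, to be chosen at the end, and put $m=k/T^2$. Call a nonnegative definite $p\times p$ matrix $W$ reproducible if there are random vectors $\theta,\xi$ such that
$$
E|\theta|_0+E|\xi|_0\le CT^2k,\qquad D(\theta,\ \xi+g)\le p^2\eta, \tag{A2}
$$
where $g\sim N(0,W)$ is independent of $\xi$. Call a symmetric matrix reproducible if it is the difference of two such matrices. Adding independent constructions shows that a sum of a bounded number of reproducible matrices is reproducible, with larger absolute constants. Steps 1–3 give three sufficient conditions on a symmetric $W$.

*Step 1: $W$ is reproducible if $\sum_{j,l}|W_{jl}|\le k$.* Write
$$
W=\sum_jW_{jj}e_je_j'+\sum_{j<l}\frac{W_{jl}}2\big\{(e_j+e_l)(e_j+e_l)'-(e_j-e_l)(e_j-e_l)'\big\}
$$
and group the terms by the sign of their coefficients. Up to sign, each group is a sum of at most $p^2$ terms $vqq'$, with $|q|_0\le2$, $|Zq|_2\le5$ and total weight $\sum v\le k$. Lemma 2(i) gives (A2) for each group.

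*Step 2: $W$ is reproducible if its nuclear norm is at most $2k^2/p$.* It suffices to consider nonnegative definite $W$. Apply Lemma 2(ii) with $Y=0$, $t\sim N(0,W)$ and $b_l=TW_{ll}^{1/2}$. Then $\mathrm{pr}(t\notin\mathcal B)\le2pe^{-T^2/2}$ and
$$
T\sum_lb_l\le T^2\{p\,\mathrm{tr}(W)\}^{1/2}\le2T^2k.
$$
Thus $(\theta,\xi)=(t^*,\xi^*)$ satisfies (A2).

*Step 3: $W$ is reproducible if $|W|_F\le km^{1/2}/p$ and $|Zx|_2^2\le(2p/m)|x|_2^2$ for all $x$ in the range of $W$.* Write the $j$th column of $W$ as $v_jh_j$, with $v_j\ge0$ and $|h_j|_2^2=m/p$. For a zero column, take $v_j=0$ and $h_j=0$. Then
$$
\sum_jv_j\le(p/m)^{1/2}p^{1/2}|W|_F\le k,\qquad |Zh_j|_2\le2^{1/2}.
$$
Obtain $\bar h_j$ from $h_j$ by setting to zero the entries that exceed $m/p$ in absolute value. Then $|h_j-\bar h_j|_1\le(p/m)|h_j|_2^2\le1$. Hence $|Z(h_j-\bar h_j)|_2\le2^{1/2}$ and $|Z(e_j\pm\bar h_j)|_2\le3\cdot2^{1/2}<5$.

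By symmetry, $W=\sum_jv_j(e_jh_j'+h_je_j')/2$. The part contributed by the vectors $h_j-\bar h_j$ is covered by Step 1. The remainder is
$$
\sum_j\frac{v_j}4(e_j+\bar h_j)(e_j+\bar h_j)'-\sum_j\frac{v_j}4(e_j-\bar h_j)(e_j-\bar h_j)'.
$$
We treat the first sum, denoted by $\overline W$. The second is handled in the same way.

Let $H=(\bar h_1,\ldots,\bar h_p)$. Lemma 2(i), with $q_j=e_j+\bar h_j$, gives $\theta,\xi\in\mathbb R^p$ with expected support sizes at most $C_1T^2k$ and
$$
D(\theta+H\theta,\ \xi+H\xi+g)\le p\eta,\qquad g\sim N(0,\overline W). \tag{A3}
$$
The vectors $H\theta$ and $H\xi$ need not be sparse, but their entries are small. Put $\tau_l^2=\sum_jv_jH_{lj}^2$. For $|\lambda|\le p/m$, the log moment generating functions of $(H\theta)_l$ and $(H\xi)_l$ are at most $C\lambda^2\tau_l^2$. Take
$$
b_l=C_2(T\tau_l+T^2m/p)
$$
with a large absolute constant $C_2$. Chernoff's bound with $\lambda=\min(T/\tau_l,\,p/m)$ shows that each of $H\theta$ and $H\xi$ lies outside $\mathcal B$ with probability at most $2pe^{-T^2}$. Since $\sum_l\tau_l^2\le km/p$,
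$$
T\sum_lb_l\le C_2\{T^2(km)^{1/2}+T^3m\}\le2C_2T^2k.
$$
Apply Lemma 2(ii) with this box, and consider the four vectors
$$
\theta+(H\theta)^*,\qquad\theta+H\theta+\xi^*,\qquad\xi+H\xi+\xi^*+g,\qquad\xi+(H\xi)^*+g.
$$
Consecutive vectors are within $p\eta+2pe^{-T^2}$ in the distance $D$, by Lemma 2(ii), (A3) and Lemma 2(ii) respectively. Hence the pair $\theta+(H\theta)^*$ and $\xi+(H\xi)^*$ satisfies (A2) for $\overline W$.

*Step 4: duality.* Let $\psi=\psi(k,m)$, and let $1_n$ be the vector of ones. The norm $N_{k,m}$ is the support function of the compact convex set of vectors
$$
\pi+(k/n)\,\ell\circ(w1_n+\phi+\chi),\qquad|\pi|_2\le1,\quad|w|\le1,\quad|\phi|_2\le m^{1/2},\quad|\chi|_1\le m.
$$
Since $\psi1_n'a\le N_{k,m}(a)$ for all $a$, the vector $\psi1_n$ has such a representation.

As $\sum_i\ell_i\le2n$, fewer than $m$ indices satisfy $\ell_i>2n/m$. For these indices, add $\phi_i$ to $\chi_i$ and set $\phi_i=0$. By the Cauchy–Schwarz inequality, the new $\chi$ has $|\chi|_1\le2m$.

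Write $Z=\sum_{\ell_i>0}(p\ell_i/n)^{1/2}u_i\tilde u_i'$ with orthonormal $\tilde u_i$. Put $\delta=\min(1,\psi)/10$ and
$$
W=\frac\delta\psi\,\frac kp\Big(wI_p+\sum_{\ell_i>0}\chi_i\tilde u_i\tilde u_i'+\sum_{\ell_i>0}\phi_i\tilde u_i\tilde u_i'\Big).
$$
Since $\delta/\psi\le1/10$ and $m\le k$, the three terms satisfy the conditions of Steps 1, 2 and 3 respectively. Hence $W=W_+-W_-$, where $W_\pm$ are nonnegative definite and satisfy (A2) with vectors $\theta_\pm,\xi_\pm$. We take these four vectors to be independent. Moreover,
$$
\delta I_n-ZWZ'=R,\qquad R=(\delta/\psi)\sum_i\pi_iu_iu_i',\qquad|R|_F\le1/10.
$$

*Step 5: two priors.* Consider
$$
H_0:\ n^{1/2}\beta=\theta_++\xi_-,\ \ \sigma^2=1;\qquad\quad H_1:\ n^{1/2}\beta=\xi_++\theta_-,\ \ \sigma^2=1+\delta.
$$
Choose $T^2=C_3L$, with the absolute constant $C_3$ so large that $p^2\eta\le1/20$ in (A2). Under $H_i$, the law of $y$ is then within $1/20$ in total variation of the law of $Z(\xi_++\xi_-)$ plus an independent $N(0,\Sigma_i)$ vector, where
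$$
\Sigma_0=I_n+ZW_+Z',\qquad\Sigma_1=(1+\delta)I_n+ZW_-Z'=\Sigma_0+R.
$$
Both covariance matrices dominate $I_n$. The sum of the two Kullback–Leibler divergences between these Gaussian laws is $\mathrm{tr}(\Sigma_0^{-1}R\Sigma_1^{-1}R)/2\le|R|_F^2/2$. By Pinsker's inequality, their total variation distance is at most $1/20$.

Next choose $k=c_2s/T^2$, with $c_2$ so small that $E|\beta|_0\le s/20$ under both priors. By Markov's inequality, conditioning each prior on $|\beta|_0\le s$ changes it by at most $1/20$ in total variation. The two resulting laws of $y$ are within $1/4$ of each other, so the error probabilities of any test sum to at least $3/4$.

For $t<\delta/3$, the events $|V-1|\le t$ and $|V/(1+\delta)-1|\le t$ are disjoint. A statistic meeting the requirement in (2) would therefore give a test whose error probabilities sum to at most $1/2$. Thus $r_*(X,s)\ge\delta/3$. Finally, $k\asymp s/L$ and $m\asymp s/L^2$, so $\psi\ge c\,\psi(s/L,s/L^2)$. ∎

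**Proof of Theorem 2.** By scale equivariance, take $\sigma=1$. Let
$$
\Omega=\{n/2\le|\varepsilon|_2^2\le2n,\ \ |Z'\varepsilon|_\infty\le(6L)^{1/2}\}.
$$
Gaussian and chi-squared tail bounds give $\mathrm{pr}(\Omega^c)\le\epsilon_0$.

We first collect known facts about the scaled lasso. By (9) and Lemma 4.1(ii) of Bickel et al. (2009), the compatibility factor with cone parameter 3 is at least $2^{-1/2}-3(1.5/399)^{1/2}>1/2$ for every support of size at most $s$. Put $\sigma^*=|\varepsilon|_2/n^{1/2}$. Theorems 2(i) and 3 of Sun & Zhang (2012), with their $\xi=3$ and $m=55s$, then give the following deterministic statement. If $8\lambda_0^2s\le1/2$ and $|Z'\varepsilon|_\infty/|\varepsilon|_2\le\lambda_0/4$, then
$$
\max\Big(1-\frac{\widehat\sigma}{\sigma^*},\,1-\frac{\sigma^*}{\widehat\sigma}\Big)\le8\lambda_0^2s,\qquad|\widehat\beta-\beta|_1\le16\sigma^*\lambda_0s,\qquad|\widehat S\cup S|\le56s, \tag{A4}
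$$
where $S$ and $\widehat S$ are the supports of $\beta$ and $\widehat\beta$. Both conditions hold on $\Omega$ for small $c_0$.

Let $h=n^{1/2}(\widehat\beta-\beta)$ and $r=y-X\widehat\beta=\varepsilon-Zh$. The Karush–Kuhn–Tucker condition is $Z'r=\lambda_0|r|_2\,g$, where $g$ is a subgradient of the $\ell_1$ norm at $\widehat\beta$. Hence, on $\Omega$,
$$
|h|_2^2\le2|Zh|_2^2\le2|h|_1(|Z'\varepsilon|_\infty+|Z'r|_\infty)\le CsL. \tag{A5}
$$

We next show that $\varepsilon\mapsto Zh$ is Lipschitz on $\Omega$. Take two points of $\Omega$, indexed by 1 and 2, and let $\Delta=h_1-h_2$. By (9) and (A4), $\lambda_0|\Delta|_1\le|Z\Delta|_2/2$ for small $c_0$. Monotonicity of the subgradient gives
$$
(Z\Delta)'(r_1-r_2)=\lambda_0|r_1|_2\Delta'(g_1-g_2)+\lambda_0(|r_1|_2-|r_2|_2)\Delta'g_2\ge-|Z\Delta|_2|r_1-r_2|_2/2.
$$
Since $\varepsilon_1-\varepsilon_2=Z\Delta+r_1-r_2$, it follows that $|\varepsilon_1-\varepsilon_2|_2^2\ge3|Z\Delta|_2^2/4$. Thus $h$ is unique on $\Omega$, and $Zh$ is 2-Lipschitz there.

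By (A5), $|AZh|_2^2\le b^2$ on $\Omega$, where $b^2=CsL\,\omega(A^2)$. Extend $Zh$ to $\mathbb R^n$ by Kirszbraun's theorem, and project the extension onto the closed convex set $\{x:|Ax|_2\le b\}$. This gives a 2-Lipschitz map $\mu$, with $\mu=Zh$ on $\Omega$ and $|A\mu|_2\le b$ everywhere. Let $J$ be its Jacobian.

The second-order Stein formula (Bellec & Zhang, 2021) states that
$$
E\{\varepsilon'F(\varepsilon)-\mathrm{div}F(\varepsilon)\}^2=E\big[|F|_2^2+\mathrm{tr}\{(\nabla F)^2\}\big]
$$
for Lipschitz $F:\mathbb R^n\to\mathbb R^n$. With $F=A\mu$, it yields
$$
E\{\varepsilon'A\mu-\mathrm{tr}(AJ)\}^2\le b^2+E|AJ|_F^2.
$$

To bound $J$ on $\Omega$, consider a subset of $\Omega$ on which $\widehat S$ and the signs $g_{\widehat S}$ are constant. Let $P$ be the projection onto the span of the columns of $Z_{\widehat S}$, and put $q=Z_{\widehat S}(Z_{\widehat S}'Z_{\widehat S})^{-1}g_{\widehat S}$. Then $|q|_2^2\le112s$, so $\lambda_0|q|_2\le1/2$. The Karush–Kuhn–Tucker condition gives
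$$
X\widehat\beta=Py-\lambda q,\qquad\lambda=\lambda_0|r|_2=\frac{\lambda_0|(I_n-P)y|_2}{(1-\lambda_0^2|q|_2^2)^{1/2}}.
$$
Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. Hence, almost everywhere on $\Omega$, $J=P-q(\nabla\lambda)'$ with $|q|_2|\nabla\lambda|_2\le1$.

Every unit vector in the range of $P$ equals $Zx$, with $x$ supported on $\widehat S$ and $|x|_2^2\le2$. Therefore $|\mathrm{tr}(AP)|\le112s\,\omega(A)$ and $|AP|_F^2\le112s\,\omega(A^2)$. As $q=Pq$, almost everywhere on $\Omega$,
$$
|\mathrm{tr}(AJ)|\le|\mathrm{tr}(AP)|+|AP|_F,\qquad|AJ|_F\le2|AP|_F.
$$
Outside $\Omega$, we have $|AJ|_F\le2|A|_F$. These bounds show that $E\{(\varepsilon'A\mu)^2I_\Omega\}$ is at most the right side of (10).

Finally, on $\Omega$ we have $\widetilde\sigma^2-\varepsilon'A\varepsilon=-2\varepsilon'A\mu+h'Z'AZh$, and $|h'Z'AZh|\le CsL\,\omega(A)$ by (A5). ∎

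**Proof of Theorem 3.** Since $n\bar\ell\le p\ell_1$ and $\ell_1\ge3/4$, we have $sL\le(4c_1/3)\min(n,p)$. Let $B=\sum_ib_iu_iu_i'$ be fixed, and put $v=b\circ\ell$, which has at most $p$ nonzero entries. We claim that, with probability at least $1-p^{-2}$,
$$
\max_{x\in\mathcal U}\Big|x'X'BXx-\sum_iv_i\Big|\le C\{(sL)^{1/2}|v|_2+sL|v|_\infty\}. \tag{A6}
$$

For a fixed unit vector $x$, the variable $x'X'BXx$ has the law of $p\sum_iv_i\zeta_i^2/|\zeta|_2^2$, where $\zeta\sim N(0,I_p)$. We apply Lemma 1 of Laurent & Massart (2000) to the positive and negative weights separately. For $t\le cp$, it shows that with probability at least $1-Ce^{-t}$,
$$
\Big|\sum_iv_i(\zeta_i^2-1)\Big|\le C(t^{1/2}|v|_2+t|v|_\infty),\qquad\big||\zeta|_2^2/p-1\big|\le C(t/p)^{1/2}\le\tfrac12.
$$
As $|\sum_iv_i|\le p^{1/2}|v|_2$, the deviation at $x$ is then at most $C(t^{1/2}|v|_2+t|v|_\infty)$.

Take a $1/4$-net of the unit sphere on each support of size $400s$. The union of these nets has at most $(9p)^{400s}$ points, and the maximum in (A6) is at most twice the maximum over this union. Taking $t=CsL$ proves the claim.

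Apply (A6) with $B=I_n/n$, $A$ and $A^2$. All three bounds hold with probability at least $1-1/p$. For $B=I_n/n$, we have $\sum_iv_i=\bar\ell$, $|v|_2^2\le\ell_1\bar\ell/n$ and $|v|_\infty=\ell_1/n$. Thus (9) holds for small $c_1$.

Write $N=N_{sL,sL}(a)$. The choice $B=A$ gives $sL\,\omega(A)\le CN$. For $B=A^2$, the inequality $2(sL)^{1/2}|v|_2\le|v|_1+sL|v|_\infty$ gives
$$
sL\,\omega(A^2)\le C\Big\{\frac{sL\ell_1}n|a|_2^2+|a|_\infty\frac{(sL)^2}n|a\circ\ell|_\infty\Big\}\le CN^2.
$$
Also $E(\varepsilon'A\varepsilon-1)^2=2|a|_2^2\le2N^2$, and $\epsilon_0\le1/8$ for small $c_1$. Theorem 2 and Chebyshev's inequality give the upper bound in (11).

The lower bound follows from Theorem 1. Indeed, (9) implies $|x_j|_2^2\le2n$, and equal weights show that $\psi(s/L,s/L^2)\le C$. ∎

**Proof of Corollary 1.** Part (i) follows from (6) and (8), since $\varrho\le M$.

For part (ii), the weights (7) have $a'\ell=0$ and $|a|_\infty\lesssim1/n$. On the event that (A6) holds for $I_n/n$, $A$ and $A^2$,
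$$
sL\,\omega(A)\lesssim(sL/n)^{3/2}=o(n^{-1/2}),\qquad sL\,\omega(A^2)\lesssim sL/n^2=o(1/n).
$$
Since $p\ge n$, we also have $\epsilon_0\to0$. By Theorem 2, $\widetilde\sigma^2/\sigma^2-\varepsilon'A\varepsilon=o_P(n^{-1/2})$ uniformly in $(\beta,\sigma)$. The sum $\varepsilon'A\varepsilon-1=\sum_ia_i\{(u_i'\varepsilon)^2-1\}$ has variance $2(1+\bar\ell^2/\varrho^2)/n$. It is asymptotically normal because $|a|_\infty/|a|_2\to0$. ∎

**Proof of Theorem 4.** The lower bound follows from (6) and (8). In the proof of the upper bound, constants may depend on $\gamma$, and $p$ is large.

We first define the estimator. Let $Z=(z_1,\ldots,z_p)$ now denote $X_{(2)}$ with its columns scaled to unit length. Put $G=Z'Z$ and $\delta=3p^{-\gamma}$. By (13), every principal submatrix of $G-I_p$ of order at most $400s$ has operator norm at most $\delta$.

Fix an even integer $d\ge4/\gamma$, and put $T^2=\gamma L/2$. Solving a Vandermonde system gives constants $\kappa_1,\ldots,\kappa_d$ with $\sum_{q=1}^d\kappa_q\{1-\cos(qx/d)\}=x^2+O(x^{2d+2})$ as $x\to0$. Define
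$$
\Phi(x,b)=x^2+b-\sum_{q=1}^d\kappa_q\big\{1-e^{-bq^2/(2d^2)}\cos(qx/d)\big\},\qquad f(x)=T^{-2}\Phi(Tx,-T^2).
$$
Compute $(\widehat\beta,\widehat\sigma)$ from the first block, and set
$$
r=\frac{y_{(2)}-X_{(2)}\widehat\beta}{\widehat\sigma},\qquad V=\frac{\widehat\sigma^2}{n_2}\Big\{|r|_2^2-\sum_{j=1}^pf(z_j'r)\Big\}, \tag{A7}
$$
with $V=0$ if $\widehat\sigma=0$.

We have $r=Zh+\tau\varepsilon_{(2)}$, where $\tau=\sigma/\widehat\sigma$ and $h$ depend only on the first block. By (A4), (A5) and the restrictions on $s$, the bounds
$$
|h|_0\le56s,\qquad|h|_2^2\le CsL,\qquad|\tau^2-1|\le\delta
$$
hold with probability tending to one, uniformly in $(\beta,\sigma)$. Condition on a first block for which they hold. Then
$$
|r|_2^2=n_2\tau^2+h'Gh+O_P(n^{1/2}),
$$
and $n^{1/2}\le p^{1/2}=o(s/L)$. It therefore suffices to prove that $\sum_jf(z_j'r)$ has mean $h'Gh+O(s/L)$ and variance $o(s^2/L^2)$.

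Let $t=Gh$. Let $J$ consist of the support of $h$ and the $s$ other indices with the largest $|t_j|$. Then $|t_J-h_J|_2\le\delta|h|_2$, so that
$$
\max_{j\notin J}|t_j|\le C\delta L^{1/2},\qquad\big||t_J|_2^2-h'Gh\big|=|t_J'(t_J-h_J)|\le C\delta sL=o(s/L). \tag{A8}
$$
For $\zeta\sim N(0,1)$, put
$$
F(x)=Ef(x+\tau\zeta)=T^{-2}\Phi\{Tx,\ T^2(\tau^2-1)\}.
$$
This formula gives, for all $x$ and all $i\ge2$,
$$
|F(x)-x^2|\le C/L,\qquad|F^{(1)}(x)|\le2|x|+C,\qquad|F^{(i)}(x)|\le CT^{i-2}. \tag{A9}
$$

The function $\Phi$ solves the heat equation $\partial_b\Phi=\partial_x^2\Phi/2$, and $\Phi(x,0)=O(x^{2d+2})$. Hence $\partial_x^i\partial_b^l\Phi(0,0)=0$ whenever $i+2l\le2d$. Taylor's formula gives $|\partial_x^i\Phi(x,b)|\le C(|x|+|b|)^{d/2}$ for $i\le d$ and $|x|,|b|\le1$. By (A8),
$$
|F^{(i)}(t_j)|\le CT^d(L\delta)^{d/2}\le1/p\qquad(j\notin J;\ 0\le i\le d). \tag{A10}
$$
Combining (A8)–(A10) gives the required mean, $\sum_jF(t_j)=h'Gh+O(s/L)$.

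For the variance, the Hermite expansion of a Gaussian covariance gives
$$
\mathrm{var}\Big\{\sum_jf(z_j'r)\Big\}=\sum_{i\ge1}\frac{\tau^{2i}}{i!}\sum_{j,l}(G_{jl})^iF^{(i)}(t_j)F^{(i)}(t_l).
$$
For $i>d$, we have $\sum_l|G_{jl}|^i\le1+p\delta^d\le2$. By (A9), these terms contribute at most $Cp\exp(\tau^2T^2)\le Cp^{1+\gamma}$.

For $i\le d$, the matrix with entries $(G_{jl})^i$ is nonnegative definite. Its quadratic form is therefore at most twice the sum of the forms restricted to $J$ and to $J^c$. The form on $J^c$ is at most one by (A10). Entrywise multiplication by a correlation matrix does not increase the operator norm, so the submatrix on $J$ has norm at most $1+\delta$. By (A9), the form on $J$ is at most $C(|t_J|_2^2+sT^{2d})\le CsL^d$.

The variance is thus at most $C(p^{1+\gamma}+sL^d)$. This is $o(s^2/L^2)$ because $s^2\ge p^{1+2\gamma}$. ∎
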